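\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\vb}{\bar v}

\begin{document}

\title{How Many Smaller Fractions Can Have\\ a Larger Maximin Share?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pair $(l',d')$ \emph{overtakes} a pair $(l,d)$ on a given set of items if $l'/d'<l/d$ and yet the $l'$-out-of-$d'$ maximin share is strictly better than the $l$-out-of-$d$ maximin share.
When $2\le l\le d-2$ and $d\ge5$, infinitely many pairs overtake $(l,d)$, each on some set of items.
We show that, for additive non-negative values, the largest number that do so on the \emph{same} set is $\Theta(l(d-l)+d\log d)$.
In particular, it is bounded independently of the number of items.
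The proof is algorithmic. An agent with additive values and rational entitlement $l/d$ can compute a list of $O(l(d-l)+d\log d)$ maximin-share conditions that decides whether her bundle satisfies all of them.
For the entitlement $2/5$, two conditions suffice.
\end{abstract}

\section{Introduction}
The \emph{$l$-out-of-$d$ maximin share} (MMS) is what an agent can secure by splitting a set of indivisible items into $d$ parts and receiving the worst $l$ of them \citep{budish,bnt}.
It gives a fairness criterion for unequal entitlements: an agent who is entitled to a fraction $a$ of the items may claim her $l$-out-of-$d$ MMS whenever $l/d\le a$.

Take the example of \citet{sh}, in which Alice owns 40\% of a partnership.
Her obvious claim is the 2-out-of-5 MMS, but it need not be her best one.
If the partnership owns three identical items, then the 2-out-of-5 MMS is empty, while the 1-out-of-3 MMS contains an item.
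With eight identical items, the 2-out-of-5 MMS contains two items and the 3-out-of-8 MMS contains three.
With thirteen, she does better by claiming 5 out of 13.
All the fractions
\[
\frac13,\quad \frac38,\quad \frac5{13},\quad \frac7{18},\quad\dots
\]
are smaller than $2/5$, and each of them \emph{overtakes} $2/5$ on some set of items.

\citet{sh} determined when one pair \emph{dominates} another, that is, gives a weakly better share on every set.
Discarding dominated pairs, and pairs with more parts than items, leaves Alice with a finite list of conditions to check.
However, the list grows linearly with the number of items, and each condition on it is needed for some item values.

Notice that each fraction above was given its own set of items.
Alice has only one set.
How many smaller fractions can overtake $2/5$ \emph{at the same time}?

If her values are additive, the answer is one.
Moreover, she can tell which fraction is the candidate by sorting the items (Theorem~\ref{thm:25}).
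So two comparisons always tell her whether her bundle is fair.

Our main result answers the same question for every pair, up to absolute constant factors.
For additive non-negative values, and for $2\le l\le d-2$ and $d\ge5$, the largest number of pairs that simultaneously overtake $(l,d)$ is
\[
\Theta\big(l(d-l)+d\log d\big),
\]
and the remaining pairs are never overtaken (Theorem~\ref{thm:main}).
The reason is arithmetic.
A partition into very many parts can overtake $(l,d)$ only if the items are hard to balance among $d$ parts.
We show that this forces the item values, with few exceptions, to be close to multiples of a common unit.
The unit then restricts all such partitions at once.

Consequently, for additive values and a rational entitlement $l/d$, fairness of a bundle reduces to $O(l(d-l)+d\log d)$ conditions. They can be listed in time polynomial in $d$ and the input length (Theorem~\ref{thm:alg}).
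The list must depend on the instance (Example~\ref{ex:fixed}), and the bound on overtaking pairs fails for general monotone preferences (Example~\ref{ex:monotone}).

\section{Notation}
Let $X$ be a set of $m$ items, and let $v$ be an additive value function with non-negative item values.
Items of value zero affect no share, so we assume there are none.

A \emph{pair} is a pair of integers $(l,d)$ with $1\le l<d$.
A \emph{$d$-partition} is a partition of $X$ into $d$ possibly empty parts.
Its \emph{spread} is the value of its richest part minus the value of its poorest part.
The value of the $l$-out-of-$d$ MMS is
\[
\mu(l,d):=\max_{(P_1,\dots,P_d)}\ \min_{J\subseteq\{1,\dots,d\},\ |J|=l}\ \sum_{j\in J}v(P_j),
\]
where the maximum is over $d$-partitions.
A \emph{witness} for $(l,d)$ is a partition attaining the maximum, indexed so that $v(P_1)\le\dots\le v(P_d)$.
Its \emph{level} is $v(P_l)$.
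A bundle of value $b$ is \emph{OMMS-fair} (ordinal-MMS-fair) for the entitlement $a$ if $b\ge\mu(l,d)$ for all pairs with $l/d\le a$.

We say that $(l',d')$ \emph{overtakes} $(l,d)$ in the instance $(X,v)$ if
\[
l'/d'<l/d\qquad\text{and}\qquad \mu(l',d')>\mu(l,d).
\]
We always write $k:=d-l$ and $k':=d'-l'$. The first inequality is equivalent to $l'/l<k'/k$.
The distance from a real number $y$ to the nearest integer is denoted $\|y\|$.
All implied constants are absolute, and we do not try to optimize them.

We use the following criterion \citep[Lemma 3.1]{sh}: if $d'=qd-r$ with $0\le r<d$, and $ql-\min(l,r)\ge l'$, then $\mu(l,d)\ge\mu(l',d')$ in every instance.
Since $ql-\min(l,r)=\max\{(q-1)l,\ d'-qk\}$, the criterion holds whenever some integer $t$ satisfies $l'/l\le t\le k'/k$. (Use the first term if $t<q$, and the second if $t\ge q$.)
Hence $\mu(l,d)\ge\mu(tl,td)$ for every positive integer $t$, and every pair that overtakes $(l,d)$ satisfies
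\begin{equation}\label{eq:between}
q<l'/l<k'/k<q+1\qquad\text{for some integer } q\ge0.
\end{equation}

\section{The entitlement $2/5$}
By \eqref{eq:between}, only the pairs $(2q+1,5q+3)$ with $q\ge0$ can overtake $(2,5)$.
Write $\mu_q:=\mu(2q+1,5q+3)$.
Let $x_1\ge x_2\ge\cdots$ be the item values, with $x_i:=0$ for $i>m$, and define
\[
\theta_0:=\tfrac32x_1,\qquad \theta_q:=(2q+2)\,x_{2q+2}\quad(q\ge1).
\]

\begin{theorem}\label{thm:25}
Let $v$ be additive and let $b\ge\mu(2,5)$.
If $\mu_q>b$, then $q$ is the smallest index for which $\theta_q>b$.
In particular, at most one pair overtakes $(2,5)$.
\end{theorem}

So Alice, holding a bundle of value $b$, first compares $b$ with $\mu(2,5)$.
She then compares $b$ with $\mu_q$ for the first $q$ with $\theta_q>b$, if there is one.
Her bundle is OMMS-fair if and only if it passes these comparisons.
For example, with thirteen items of value $1$ and $b=4$, we have $\theta_0=1.5$, $\theta_1=4$ and $\theta_2=6$. The second comparison is then with the 5-out-of-13 MMS.

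The theorem follows from two lemmas.

\begin{lemma}\label{lem:need}
If $\mu_q>\mu(2,5)$, then $\theta_q>\mu_q$.
\end{lemma}
\begin{proof}
Take a witness for $(2q+1,5q+3)$ and scale its level to $1$.
Raise every part of value below $1$ to exactly $1$, by adding dummy items of value at most $1/3$.
The dummies are worth $2q+1-\mu_q\ge 0$ in total.
Therefore the enlarged set cannot be split into five bins so that every two bins are together worth at least $2q+1$. Otherwise, deleting the dummies would give $\mu(2,5)\ge\mu_q$.

For each part, take the largest $t\in[0,1/2]$ for which it can be split into a ``small piece'' worth at least $t$ and a ``large piece'' worth at least $1-t$.
Renumber the parts so that these numbers are $t_1\ge t_2\ge\dots\ge t_{5q+3}$.
We claim that
\begin{equation}\label{eq:pieces}
t_1+\dots+t_{2q+3}<1.
\end{equation}
Suppose not, and let $r\le2q+3$ be the smallest index with $t_1+\dots+t_r\ge1$.
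We will put $q+1$ parts in each of three ``long'' bins and $q$ parts in each of two ``short'' bins, and then move some small pieces to the short bins.

Suppose that $\{1,\dots,r\}$ can be divided into three groups, each with at most $q+1$ indices, whose sums of $t_i$ are $1/2\ge\alpha_1\ge\alpha_2\ge\alpha_3$.
Put the parts of each group in a different long bin.
Move the small pieces of the first group to one short bin, and those of the other two groups to the other.
The five bins exceed $q$ by at least
\[
\alpha_1,\quad \alpha_2+\alpha_3,\quad 1-\alpha_1,\quad 1-\alpha_2,\quad 1-\alpha_3 .
\]
The last four numbers are at least $1-\alpha_1\ge1/2$.
So every two bins are worth at least $2q+1$, a contradiction.
We now either find such groups or reach the same contradiction directly.
\begin{itemize}
\item If $r\le3$, use groups with at most one index.
\item If $r\ge5$ is odd, use $\{1\}$, $\{2,4,\dots,r-1\}$ and $\{3,5,\dots,r\}$.
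The last two sums are at most $(t_1+\dots+t_{r-1})/2<1/2$.
\item If $r\ge6$ is even, start with $\{1\}$, $\{2,4,\dots,r-2\}$ and $\{3,5,\dots,r-1\}$, whose sums are at most $1/2$ for the same reason.
If $t_1+t_r\le1/2$, add $r$ to the first group.
Otherwise, add it to the second. Since $t_r\le t_3$, the sum of that group is then at most
$t_2+t_3+\dots+t_{r-2}<1-t_1-t_{r-1}<1/2$.
Each group has at most $r/2\le q+1$ indices.
\item If $r=4$, then $q\ge1$. The groups $\{1\},\{2\},\{3,4\}$ work unless $\sigma:=t_3+t_4>1/2$.
In that case keep these groups in the long bins, but move small pieces $1,4$ to one short bin and $2,3$ to the other.
The bins exceed $q$ by at least $1-\sigma$, $1-t_1$, $1-t_2$, $t_1+t_4$ and $t_2+t_3$.
Since $t_1+t_2+t_3<1$, the last four numbers are at least $\sigma$. Again every two bins are worth at least $2q+1$.
\end{itemize}
This proves \eqref{eq:pieces}.
Hence the last $3q+1$ parts have $t_i<\delta:=1/(2q+3)$.
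Such a part has no subset with value in $[\delta,1-\delta]$.
Since $\delta\le1/3$, its items cannot all be worth less than $\delta$. So it contains an item worth more than $1-\delta$, which is not a dummy.
Thus $x_{3q+1}>(2q+2)/(2q+3)$.
For $q=0$ this gives $\theta_0>1=\mu_0$.
For $q\ge1$ we have $2q+2\le3q+1$, so $\theta_q>(2q+2)^2/(2q+3)>2q+1\ge\mu_q$.
\end{proof}

\begin{lemma}\label{lem:block}
If $0\le p<q$, then $\mu(2,5)\ge\min(\theta_p,\mu_q)$.
\end{lemma}
\begin{proof}
Let $\theta:=\min(\theta_p,\mu_q)$; we may assume $\theta>0$.
We fill one or two bins with the most valuable items.
We fill the other bins with parts of a witness for $(2q+1,5q+3)$ that contain none of these items.
Let $z_1\le z_2\le\cdots$ be the values of these untouched parts. Any $2q+1$ of them sum to at least $\theta$.
Unused items are placed arbitrarily.

If $p\ge1$, divide the best $2p+2$ items into two bins of $p+1$ items. Each is worth at least $\theta/2$.
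At least $3q+3$ parts are untouched. Deal the first $3q+3$ cyclically into three bins.
Each of these bins is worth at least
\[
z_1+z_4+\dots+z_{3q+1}\ \ge\ z_1+z_3+\dots+z_{2q+1}\ \ge\ \theta/2 .
\]

If $p=0$, the best item forms a bin worth at least $2\theta/3$.
There are $5q+2\ge4q+3$ untouched parts. Deal the first $4q+3$ cyclically into four bins.
Any two of these four bins contain at least $2q+1$ parts.
Since $3q\ge2q+1$, each of them is worth at least
\[
z_4+z_8+\dots+z_{4q}\ \ge\ (z_1+z_2+\dots+z_{3q})/3\ \ge\ \theta/3 .
\]
In both cases, every two of the five bins are worth at least $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:25}]
Suppose $\mu_q>b\ge\mu(2,5)$.
Lemma~\ref{lem:need} gives $\theta_q>b$, and Lemma~\ref{lem:block} gives $\theta_p\le b$ for all $p<q$.
For the last assertion, take $b=\mu(2,5)$.
\end{proof}

\section{Counting the overtaking pairs}\label{sec:count}
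\begin{theorem}\label{thm:main}
Let $R(l,d)$ be the supremum, over all finite sets of items with additive non-negative values, of the number of pairs that overtake $(l,d)$.
If $2\le l\le d-2$ and $d\ge5$, then
\[
R(l,d)=\Theta\big(l(d-l)+d\log d\big).
\]
For every other pair, $R(l,d)=0$.
\end{theorem}

The other pairs have $l=1$, or $k=1$, or $l=k=2$. In these cases \eqref{eq:between} has no solution, which proves the last assertion.

Our running example is the instance $U_q$, which consists of $qd+k$ items of value $1$.
In it, $\mu(l,d)=ql$. Indeed, a balanced partition attains $ql$. If the $l$ poorest parts had more than $ql$ items, then each of the other $k$ parts would have at least $q+1$, and there are not enough items for that.

\subsection{Lower bound}
Suppose that positive integers $i,j,s,l',k'$ satisfy
\begin{equation}\label{eq:triangle}
i/l<j/k<1,\qquad sl'=ql+i,\qquad sk'=qk+j .
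\end{equation}
Then $(l',d')$ overtakes $(l,d)$ in $U_q$.
Clearly $l'/l<k'/k$. Consider a balanced $d'$-partition.
If all its parts have at least $s$ items, then the $l'$ poorest have at least $sl'>ql$ items.
Otherwise, all its parts have at most $s$ items. Then the $k'$ richest have at most $sk'<(q+1)k$ items, and again the others have more than $ql$.

First take $s=1$.
The number of choices of $(i,j)$ is
\[
\frac{(l-1)(k-1)-(\gcd(l,k)-1)}{2}\ \ge\ \frac{(\min(l,k)-1)(\max(l,k)-2)}2\ \ge\ \frac{lk}{12},
\]
and they give distinct pairs. So $R(l,d)\ge lk/12$.

Next, suppose $l\le k$. Let $p$ be a prime factor of $l$ and let $i:=l/p$, so that $ql+i=i(qp+1)$.
Choose $q\ge1$ so that $qp+1$ is divisible by every $s\le k$ with $p\nmid s$.
For each such $s$, at least $(k/2-1)/s-1$ integers $j\in(k/2,k)$ satisfy $s\mid qk+j$.
Each gives a solution of \eqref{eq:triangle}.
The resulting pairs are distinct, since $l'$ determines $s$.
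Therefore
\[
R(l,d)\ \ge\sum_{s\le k,\ p\nmid s}\Big(\frac{k/2-1}{s}-1\Big)\ \ge\ \frac12\Big(\frac k2-1\Big)\ln k-k .
\]
If $k<l$, take instead a prime $p\mid k$ and $j:=k-k/p$, so that $qk+j=(k/p)(qp+p-1)$, and let $i$ range over $(0,l/2)$.
The same argument gives the same bound with $l$ in place of $k$.
Thus $R(l,d)=\Omega(d\log d)$ once $d$ exceeds an absolute constant.
Together with $R(l,d)\ge lk/12$, this proves the lower bound.

\subsection{Upper bound}
Fix a pair $(l,d)$ and a number $b\ge\mu(l,d)$, and put $\tau:=b/l$.
Call $(l',d')$ \emph{violated} if $l'/d'<l/d$ and $\mu(l',d')>b$.
We show that there are $O(lk+d\log d)$ violated pairs; the theorem is the case $b=\mu(l,d)$.
For each violated pair we fix a witness $P_1,\dots,P_{d'}$, and call its level $u>0$ the level of the pair.

For $t\ge0$, let $v_t$ be the additive function with item values $\min(v(x),t)$.
Adding items \emph{greedily} means adding them one at a time, each to a currently poorest part.
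Greedy addition of items worth at most $t$ keeps a spread of at most $t$.

\begin{lemma}\label{lem:spread}
Let $v'$ be additive, with $0\le v'(x)\le v(x)$ for all items.
If some $d$-partition has spread at most $\delta$ under $v'$, then $v'(X)\le d\tau+k\delta$.
In particular, $v_t(X)\le d\tau+kt$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Under $v'$, the $l$ poorest parts are together worth at most $\mu(l,d)\le l\tau$.
So the poorest is worth at most $\tau$, and each of the $k$ richest is worth at most $\tau+\delta$.
For the last assertion, use a greedy partition.
\end{proof}

\begin{lemma}\label{lem:level}
If a violated pair $(l',d')$ has level $u$, then:

(a) $\tau/u<l'/l<k'/k<\tau/u+1$;

(b) at most $d-1$ items are worth $2u$ or more.
\end{lemma}
\begin{proof}
We have $l'u\ge\mu(l',d')>l\tau$.
Each of the $k'$ richest parts of the witness is worth at least $u$ under $v_u$, and the other parts keep their values. Hence
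\[
l\tau+k'u\ <\ v_u(X)\ \le\ d\tau+ku .
\]
This proves (a). Since $k'u>k\tau$, it also shows that $v_u(X)>d\tau$.

Suppose $d$ items are worth at least $2u$.
Let $v'$ equal $2u$ on these items and $v_u$ on the others.
Put these items in different parts and add the rest greedily.
The spread under $v'$ is at most $u$, but $v'(X)=v_u(X)+du>d\tau+ku$. This contradicts Lemma~\ref{lem:spread}.
\end{proof}

\paragraph{High levels.}
If $u>\tau/2$, then Lemma~\ref{lem:level}(a) gives
\begin{equation}\label{eq:high}
l'<3l,\qquad k'<3k .
\end{equation}
There are fewer than $9lk$ such pairs. If $b=0$, this covers all violated pairs.

From now on assume $b>0$, and define
\begin{equation}\label{eq:gamma}
\vb:=v_{\tau/2},\qquad \gamma:=\frac{\vb(X)-d\tau}{k}.
\end{equation}
By Lemma~\ref{lem:spread}, $\gamma\le\tau/2$, and
\begin{equation}\label{eq:unbalanced}
\text{every $d$-partition has spread at least $\gamma$ under $\vb$.}
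\end{equation}
In the running example, with $b=ql$ and $q\ge2$, we have $\tau=q$ and $\gamma=1$.

\begin{lemma}\label{lem:tight}
If a violated pair $(l',d')$ has level $u\le\tau/2$, then:

(a) $\tau<ul'/l<uk'/k<\tau+\gamma$;

(b) $\sum_{i=1}^{d'}|\vb(P_i)-u|<d\gamma$;

(c) $u/(lk)<\gamma<2u$.
\end{lemma}
\begin{proof}
We have $\vb(P_i)=v(P_i)\le u$ for $i\le l'$, and $\vb(P_i)\ge u$ for $i>l'$.
Let $E:=\sum_{i>l'}(\vb(P_i)-u)\ge0$. Then
\[
d\tau+k\gamma=\mu(l',d')+k'u+E>l\tau+k'u+E,
\]
so $k'u+E<k(\tau+\gamma)$.
Together with Lemma~\ref{lem:level}(a), this gives (a) and $E<k\gamma$.
The first $l'$ terms in (b) sum to $l'u-\mu(l',d')<l\gamma$, so (b) follows.
Since $k'/k-l'/l\ge1/(lk)$, part (a) also gives $u/(lk)<\gamma$.

Finally, build a $d$-partition greedily under $\vb$, taking the items in decreasing order of value.
A richest part is worth more than $\tau$, so it has at least two items.
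When its last item $x$ was added, this part was a poorest part and was non-empty. So at least $d$ items preceded $x$.
By Lemma~\ref{lem:level}(b), $\vb(x)<2u$.
The final spread is at most $\vb(x)$, so \eqref{eq:unbalanced} gives $\gamma<2u$.
\end{proof}

If $\gamma\le0$, then all levels are high and we are done. Otherwise, define
\begin{equation}\label{eq:Q}
Q:=\Big\lceil1000\sqrt{\tau/\gamma}\,\Big\rceil,\qquad \varepsilon:=\frac{\gamma Q}{10\tau}.
\end{equation}

\paragraph{Middle levels.}
If $\tau/Q\le u\le\tau/2$, then Lemmas~\ref{lem:level}(a) and~\ref{lem:tight}(a) give
\begin{equation}\label{eq:middle}
l'\le l(Q+1),\qquad 1\le lk'-kl'\le lk\gamma Q/\tau .
\end{equation}
Let $h:=\gcd(l,k)$.
The number $lk'-kl'$ is a multiple of $h$, so it has at most $lk\gamma Q/(\tau h)$ possible values.
Each value determines $l'$ modulo $l/h$. This leaves at most $h(Q+1)$ choices of $l'$, and then $k'$ is determined.
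So \eqref{eq:middle} has at most $lk\,Q(Q+1)\gamma/\tau=O(lk)$ solutions.

\paragraph{Low levels.}
It remains to count the violated pairs with $u<\tau/Q$.
The key step is that one such pair forces the items to have an approximate common unit $g$.
It is proved in Section~\ref{sec:unit}.

\begin{lemma}\label{lem:unit}
If some violated pair has level less than $\tau/Q$, then there is a number $g$ with
\begin{equation}\label{eq:unit}
\frac\gamma5\le g\le\frac\tau Q
\qquad\text{and}\qquad
\sum_{x\in X}\min\big(\varepsilon,\ \|\vb(x)/g\|\big)\le5000\,d .
\end{equation}
\end{lemma}

The next lemma says that all violated pairs of low level then resemble those in \eqref{eq:triangle}, with $\tau/g$ in the role of $q$.

\begin{lemma}\label{lem:box}
Let $g$ be any number satisfying \eqref{eq:unit}, and let $C:=21000$.
For every violated pair $(l',d')$ of level $u<\tau/Q$, there is an integer $s$ with
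\begin{equation}\label{eq:low}
1\le s\le5lk,\qquad \Big|\frac{sl'}l-\frac\tau g\Big|\le C,\qquad \Big|\frac{sk'}k-\frac\tau g\Big|\le C .
\end{equation}
\end{lemma}
\begin{proof}
Call an item \emph{exceptional} if $\|\vb(x)/g\|\ge\varepsilon$.
Since $\tau/\gamma\le Q^2/10^6$, there are at most $5000d/\varepsilon\le dQ/20$ exceptional items.
By Lemma~\ref{lem:level}(a), $d'>dQ$.
So at least $d'/2$ parts of the witness contain no exceptional item.
For each of these parts,
\[
\|u/g\|\le\sum_{x\in P_i}\|\vb(x)/g\|+|\vb(P_i)-u|/g .
\]
Summing, and using \eqref{eq:unit} and Lemma~\ref{lem:tight}(b), gives $(d'/2)\|u/g\|\le5005d$.

Let $s$ be an integer nearest to $u/g$, and let $z$ be either $l'/l$ or $k'/k$.
By Lemma~\ref{lem:level}(a), $z<d'/d+1<2d'/d$. Hence $|sz-uz/g|\le20020$.
By Lemma~\ref{lem:tight}(a), $|uz/g-\tau/g|<\gamma/g\le5$.
Therefore $|sz-\tau/g|\le C$.

By Lemma~\ref{lem:tight}(c), $u/g<5lk$, so $s\le5lk$.
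The same lemma gives $\gamma<2\tau/Q$, so $Q^2\ge10^6\tau/\gamma>5\cdot10^5\,Q$.
Thus $\tau/g\ge Q>C$, which excludes $s=0$.
\end{proof}

For a fixed $g$, the number of pairs satisfying \eqref{eq:low} for some $s$ is at most
\[
\sum_{s=1}^{5lk}\Big(\frac{2Cl}s+1\Big)\Big(\frac{2Ck}s+1\Big)=O(lk+d\log d).
\]
Adding the three ranges of levels proves Theorem~\ref{thm:main}, given Lemma~\ref{lem:unit}.

\section{Existence of a common unit}\label{sec:unit}
We first show that real numbers with no approximate common denominator have dense subset sums modulo $1$.
We then use such subset sums to build a $d$-partition that contradicts \eqref{eq:unbalanced}.

\subsection{Subset sums on the circle}
Fix $0<\eta<1/2$.
A non-empty finite set $S\subset\mathbb R/\mathbb Z$ cuts the circle into open arcs, called \emph{gaps}.
A gap is \emph{long} if its length exceeds $2\eta$.
Let $N(S)$ be the number of long gaps, so that $N(S)<1/(2\eta)$, and let
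\[
\Phi(S):=\sum_{I\text{ a long gap of }S}(|I|-\eta)\ \in[0,1].
\]

\begin{lemma}\label{lem:drop}
For every $y\in\mathbb R$,
\[
\Phi(S)-\Phi\big(S\cup(S+y)\big)\ \ge\ \min\big(\eta,\ \|N(S)\,y\|\big).
\]
\end{lemma}
\begin{proof}
Let $S':=S\cup(S+y)$ and $\delta:=\Phi(S)-\Phi(S')$.
Every long gap of $S'$ lies in a long gap of $S$.
A long gap $I$ of $S$ that contains the long gaps $J_1,\dots,J_r$ of $S'$ contributes
\[
|I|-|J_1|-\dots-|J_r|+(r-1)\eta
\]
to $\delta$.
This contribution is non-negative, and it is at least $\eta$ unless $r=1$.

Suppose $\delta<\eta$.
Then each long gap $I$ of $S$ contains exactly one long gap $J$ of $S'$, and the differences $|I|-|J|$ sum to $\delta$.
The midpoints of $I$ and $J$ are at distance at most $(|I|-|J|)/2$.
Write $c(S)\in\mathbb R/\mathbb Z$ for the sum of the midpoints of the long gaps of $S$.
We have shown that $\|c(S')-c(S)\|\le\delta/2$.
The set $S+y$ is also contained in $S'$, and $\Phi(S+y)=\Phi(S)$. So the same argument gives $\|c(S')-c(S+y)\|\le\delta/2$.
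But $c(S+y)=c(S)+N(S)y$. Hence $\|N(S)y\|\le\delta$.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $(y_x)_{x\in G}$ be a finite family of real numbers. For $H\subseteq G$, put
\[
w_N(H):=\sum_{x\in H}\min(\eta,\|Ny_x\|).
\]
Suppose $w_N(G)\ge12$ for every integer $N$ with $1\le N<1/(2\eta)$.
Then every point of $\mathbb R/\mathbb Z$ is within distance $\eta$ of a subset sum of the family.
\end{lemma}
\begin{proof}
For $H\subseteq G$, let $\Sigma(H)\subset\mathbb R/\mathbb Z$ be the set of subset sums of $(y_x)_{x\in H}$, including $0$. Let $\phi(H):=\Phi(\Sigma(H))$.
Suppose the conclusion fails. Then $1\le N(\Sigma(H))<1/(2\eta)$ for every $H$.

Let $H_p$ contain each element of $G$ independently with probability $p$, and let $F(p):=\mathbb E\,\phi(H_p)$.
Differentiating this polynomial and applying Lemma~\ref{lem:drop} gives
\begin{align*}
-F'(p)&=\sum_{x\in G}\mathbb E\big[\phi(H_p\setminus\{x\})-\phi(H_p\cup\{x\})\big]\\
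&\ge\mathbb E\sum_{x\notin H_p}\big[\phi(H_p)-\phi(H_p\cup\{x\})\big]
\ \ge\ \mathbb E\min_{1\le N<1/(2\eta)}w_N(G\setminus H_p).
\end{align*}
For $p\le1/2$, the variable $w_N(G\setminus H_p)$ has mean at least $w_N(G)/2$ and variance at most $\eta\,w_N(G)/4$.
By Chebyshev's inequality, it is below $w_N(G)/4$ with probability at most $4\eta/w_N(G)\le\eta/3$.
So, with probability at least $5/6$, it is at least $3$ for all $N$ in the range.
Thus $-F'(p)\ge5/2$ for $0\le p\le1/2$, and $F(0)-F(1/2)\ge5/4$.
This is impossible, since $0\le F\le1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:unit}}
Fix a violated pair with witness $P_1,\dots,P_{d'}$ and level $u<\tau/Q$.
In this proof all values are measured by $\vb$. Put
\[
\rho:=\tau/u,\qquad \eta:=\gamma/(10u).
\]
By \eqref{eq:Q} and Lemmas~\ref{lem:level}(a) and~\ref{lem:tight}(c),
\[
\rho>Q>1000,\qquad d'>d\rho,\qquad \varepsilon<\eta<1/5,\qquad \rho\eta=\frac{\gamma\rho^2}{10\tau}>10^5 .
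\]
Define $w_N$ as in Lemma~\ref{lem:dense}, with $y_x:=\vb(x)/u$. Throughout, $N$ ranges over the integers with $1\le N<1/(2\eta)$.
If $w_N(X)\le5000d$ for some $N$, then $g:=u/N$ satisfies \eqref{eq:unit}.
So assume that $w_N(X)>5000d$ for all $N$.
We construct a $d$-partition with spread less than $\gamma$.

\paragraph{Step 1: reserving parts of value close to $u$.}
Call a part $P_i$ \emph{regular} if $|\vb(P_i)-u|\le2\gamma/\rho$.
By Lemma~\ref{lem:tight}(b), fewer than $d\rho/2$ parts are not regular. So more than $d\rho/2$ parts are regular.
Give each regular part a variable $z_i\in[0,1]$, and maximize $\sum_i z_i$ subject to
\[
\sum_i z_i\,w_N(P_i)\le w_N(X)/2\qquad\text{for all }N.
\]
Setting all $z_i=1/2$ is feasible, so the optimum exceeds $d\rho/4$.
An optimal vertex has at most as many fractional coordinates as there are values of $N$, which is fewer than $\rho/10^5$.
Hence at least $d\rho/20$ of its coordinates equal $1$.
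Let $f:=\lfloor\rho/20\rfloor$, and reserve $(d-1)f$ of the corresponding parts.
The set $Y$ of unreserved items has $w_N(Y)>2500d$ for all $N$.

\paragraph{Step 2: small sets with dense subset sums.}
Assign the items of $Y$ independently and uniformly to $100d$ groups, and consider one group $G$.
Its expected value is at most $(\tau+\gamma)/100\le0.015\tau$.
So $\vb(G)\le0.03\tau$ with probability at least $1/2$.
The variable $w_N(G)$ has mean $\lambda_N>25$ and variance at most $\eta\lambda_N$.
So it is below $\lambda_N/2$ with probability at most $4\eta/25$, and these probabilities sum to at most $2/25$.
Therefore, with probability at least $0.42$,
\[
\vb(G)\le0.03\tau\qquad\text{and}\qquad w_N(G)\ge12\ \text{ for all }N.
\]
The expected number of such groups is at least $42d$.
In particular, there are disjoint sets $G_1,\dots,G_{d-1}\subseteq Y$ with both properties.

\paragraph{Step 3: adjustable sets.}
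Form disjoint sets $Z_1,\dots,Z_{d-1}$, where $Z_j$ is the union of $G_j$ and $f$ reserved parts.
Then $\vb(Z_j)\le0.03\tau+0.05\tau+\gamma/10<\tau/4$. We claim that
\begin{equation}\label{eq:adjust}
\text{for each }t\in[0.03\tau,\,0.04\tau]\text{, some }S\subseteq Z_j\text{ has }|\vb(S)-t|\le\gamma/5 .
\end{equation}
By Lemma~\ref{lem:dense}, there are a subset $H\subseteq G_j$ and an integer $n$ with
\[
|\vb(H)+nu-t|\le\eta u=\gamma/10<u .
\]
Since $0\le\vb(H)\le t\le0.04\tau$, we have $-1<n<\rho/25+1\le\rho/20$. So $0\le n\le f$.
Let $S$ be the union of $H$ and $n$ reserved parts of $Z_j$.
The total value of these $n$ parts differs from $nu$ by at most $2f\gamma/\rho\le\gamma/10$. This proves \eqref{eq:adjust}.

\paragraph{Step 4: the partition.}
Let $A:=\vb(X)/d>\tau$.
Call an item outside $Z_1\cup\dots\cup Z_{d-1}$ \emph{large} if it is worth at least $2u$, and \emph{small} otherwise.
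By Lemma~\ref{lem:level}(b) there are at most $d-1$ large items. Each is worth at most $\tau/2$.
Each small item is worth less than $2u<0.01\tau$.

Put $B_0=Z_0=\emptyset$. For $j=1,\dots,d-1$, we build a set $B_j$ with
\begin{equation}\label{eq:prefix}
0.03\tau\le jA-\vb(B_j)\le0.04\tau .
\end{equation}
Start with $B_{j-1}\cup Z_{j-1}$, and add one unused large item if any remains.
The value now falls short of $jA$ by at least $A-\tau/4-\tau/2>0.04\tau$.
Add unused small items, one at a time, until the shortfall is at most $0.04\tau$. At that moment \eqref{eq:prefix} holds.
There are enough small items for this. If all of them were added, the complement would consist of $Z_j,\dots,Z_{d-1}$ and at most $d-1-j$ large items. It would be worth at most $(d-j)A$, so there would be no shortfall.

By \eqref{eq:adjust} and \eqref{eq:prefix}, there are sets $S_j\subseteq Z_j$ such that $T_j:=B_j\cup S_j$ satisfies $|\vb(T_j)-jA|\le\gamma/5$.
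With $T_0:=\emptyset$ and $T_d:=X$, the sets $T_0,\dots,T_d$ are nested.
Their $d$ successive differences partition $X$, and each has value within $2\gamma/5$ of $A$.
The spread is at most $4\gamma/5$, contradicting \eqref{eq:unbalanced}. \qed

\section{Finding the pairs to check}
The quantities in the upper bound are defined by the item values and by $b$.
So Alice can take $b$ to be the value of her own bundle, and find the relevant pairs without computing any maximin share.

\begin{theorem}\label{thm:alg}
Suppose we are given an entitlement $l/d\in(0,1)$ in lowest terms, additive non-negative rational item values, and a bundle of value $b$.
In time polynomial in $d$ and the input length, one can compute a list $L$ of $O(l(d-l)+d\log d)$ pairs, all with ratio at most $l/d$, such that the bundle is OMMS-fair if and only if $b\ge\mu(l',d')$ for all $(l',d')\in L$.
\end{theorem}

The algorithm is as follows.
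\begin{enumerate}
\item Let $L$ consist of all pairs satisfying \eqref{eq:high}. These include $(l,d)$.
\item Compute $\tau=b/l$, and compute $\gamma$ by \eqref{eq:gamma}. If $\tau/(lm)<\gamma\le\tau/2$:
\begin{itemize}
\item Compute $Q$ and $\varepsilon$ by \eqref{eq:Q}, and add all pairs satisfying \eqref{eq:middle}.
\item Search for a number $g$ satisfying \eqref{eq:unit}. If there is one, fix it, and add all pairs satisfying \eqref{eq:low} for some $s$.
\end{itemize}
\item Delete from $L$ all pairs with ratio larger than $l/d$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
We may assume $m\ge1$.
The counts of solutions of \eqref{eq:high}, \eqref{eq:middle} and \eqref{eq:low} in Section~\ref{sec:count} use only $0<\gamma\le\tau/2$, so $L$ has the stated size.
An OMMS-fair bundle passes all comparisons in $L$.
If $b<\mu(l,d)$, then the bundle fails the comparison with $(l,d)$.
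So assume $b\ge\mu(l,d)$.
Every pair of ratio $l/d$ is a multiple of $(l,d)$, so its share is at most $b$.
It therefore suffices to show that $L$ contains every violated pair.

Step 1 covers the levels above $\tau/2$.
Suppose a violated pair has level $u\le\tau/2$.
Its witness has at least $k'+1$ non-empty parts, so $k'<m$.
Lemma~\ref{lem:tight} gives $\tau<uk'/k<lm\gamma$, so the condition of step 2 holds.
If $u\ge\tau/Q$, the pair satisfies \eqref{eq:middle}. Otherwise it is added by Lemmas~\ref{lem:unit} and~\ref{lem:box}.

In step 2 we have $\tau/\gamma<lm$, so the enumerations take polynomial time.
To search for $g$, minimize $\sum_x\min(\varepsilon,\|\xi\,\vb(x)\|)$ over $\xi=1/g\in[Q/\tau,\,5/\gamma]$, if this interval is non-empty.
The term of $x$ is concave between consecutive multiples of $1/\vb(x)$.
So the minimum is attained at an endpoint, or at a multiple of some $1/\vb(x)$.
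There are at most $2+5\vb(X)/\gamma=O(dlm)$ such points, and all are rational numbers of polynomial length.
\end{proof}

The theorem bounds the number of comparisons. It does not speed up a single comparison, since computing a maximin share is NP-hard in general.

\begin{example}\label{ex:fixed}
A list that is chosen before the instance is known cannot have bounded length.
Let $l/d$ be in lowest terms, with $2\le l\le d-2$.
By \eqref{eq:triangle}, a bundle of $ql$ items of $U_q$ is not OMMS-fair.
So a list of pairs of ratio at most $l/d$ that works for all instances with at most $m$ items must contain, for each $0\le q<\lfloor m/d\rfloor$, a pair that overtakes $(l,d)$ in $U_q$.
If $(l',d')$ does so, then its level is a positive integer $s$ with
\[
q<sl'/l<sk'/k<q+1 .
\]
Thus $s<lk$, and $s$ determines $q$.
Each pair serves fewer than $lk$ values of $q$, so the list has at least $\lfloor m/d\rfloor/(lk)$ pairs.
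\end{example}

\section{Additive vs.\ Monotone Preferences}
Maximin shares and overtaking make sense for every monotone ordering of the subsets of $X$.
The dominance relation is the same for monotone and for additive orderings, since every failure of dominance already occurs with identical items \citep{sh}.
Simultaneous overtaking behaves differently.

\begin{example}\label{ex:monotone}
Fix $T\ge0$, and let $X$ be the grid $\prod_{q=0}^T\{1,\dots,5q+3\}$.
A \emph{slab in direction $q$} is the set of all points with a given $q$-th coordinate.
Call a subset \emph{good} if, for some $q$, it contains $2q+1$ slabs in direction $q$.
Rank the good subsets above the others, with ties inside each class. This ordering is monotone.
The partition into slabs in direction $q$ shows that the $(2q+1)$-out-of-$(5q+3)$ MMS is good, for every $q\le T$.

Suppose that the 2-out-of-5 MMS is good too.
Take a 5-partition in which every union of two parts is good, and choose a suitable direction for each of the ten unions.
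Slabs in different directions intersect, so disjoint unions have the same direction.
The disjointness graph on the two-element subsets of a five-element set is connected. Hence all ten unions have the same direction $q$.
Pick one point from each of the $5q+3$ slabs in this direction.
Every two parts contain at least $2q+1$ of these points.
But the 2-out-of-5 MMS of $5q+3$ identical items contains only $2q$ items, a contradiction.
So $T+1$ pairs overtake $(2,5)$, where $T$ is arbitrary.
\end{example}

\section{Related Work}
The maximin share is due to \citet{budish}, and its $l$-out-of-$d$ form to \citet{bnt}.
The closest earlier work is that of \citet{sh}.
It observes that a smaller fraction can have a better share, characterizes dominance between two pairs, and gives a list of conditions that depends only on the entitlement and on $m$.
That list applies to all monotone orderings and all real entitlements.
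For additive values and rational entitlements, Theorem~\ref{thm:alg} removes the dependence of its length on $m$.

\citet{bef} call the largest share with $l/d\le a$ the \emph{pessimistic share}.
They show that, for additive values, it lies between half of their AnyPrice share and the full AnyPrice share.
\citet{css} and \citet{gs} relate it to other weighted fairness notions.
These papers note that, for the entitlement $1/n$, the single pair $(1,n)$ suffices.
\citet{hss} study the different question of which pairs can be guaranteed to several agents with different values.

Several ideas in the proofs are borrowed.
The greedy partitions are those of \citet{graham}.
Following the growth of a set of subset sums one element at a time goes back to \citet{eh}, and the derivative identity in Lemma~\ref{lem:dense} is the Margulis--Russo formula \citep{russo}.
The principle that subset sums fill an interval unless nearly all the numbers share a divisor underlies the work on dense subset sum by \citet{gm} and \citet{bw}.
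Those results concern integers and require a density assumption.
Lemma~\ref{lem:dense} is an approximate analogue for arbitrary real numbers. Its truncated weights control both the number of exceptional items and the total error of the others, and Lemma~\ref{lem:box} needs both.
Multi-dimensional grids of items were used for maximin-share counterexamples by \citet{kpw}.

Three questions remain.
Is $R(l,d)$ always attained by identical items, as it is for $(2,5)$?
Can the list in Theorem~\ref{thm:alg} be shortened? Our lower bound does not rule this out, since a list needs to contain only one violated pair.
And for an irrational entitlement, can a list of length $o(m)$ always be found efficiently?

\begin{thebibliography}{99}

\bibitem[Babaioff et~al.(2021a)]{bef}
Babaioff, M., Ezra, T., and Feige, U. (2021a).
Fair-share allocations for agents with arbitrary entitlements.
arXiv:2103.04304.

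\bibitem[Babaioff et~al.(2021b)]{bnt}
Babaioff, M., Nisan, N., and Talgam-Cohen, I. (2021b).
Competitive equilibrium with indivisible goods and generic budgets.
\emph{Mathematics of Operations Research}, 46(1):382--403.

\bibitem[Bringmann and Wellnitz(2020)]{bw}
Bringmann, K. and Wellnitz, P. (2020).
On near-linear-time algorithms for dense subset sum.
arXiv:2010.09096.

\bibitem[Budish(2011)]{budish}
Budish, E. (2011).
The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes.
\emph{Journal of Political Economy}, 119(6):1061--1103.

\bibitem[Chakraborty et~al.(2021)]{css}
Chakraborty, M., Segal-Halevi, E., and Suksompong, W. (2021).
Weighted fairness notions for indivisible items revisited.
arXiv:2112.04166.

\bibitem[Erd\H{o}s and Heilbronn(1964)]{eh}
Erd\H{o}s, P. and Heilbronn, H. (1964).
On the addition of residue classes mod $p$.
\emph{Acta Arithmetica}, 9:149--159.

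\bibitem[Galil and Margalit(1991)]{gm}
Galil, Z. and Margalit, O. (1991).
An almost linear-time algorithm for the dense subset-sum problem.
\emph{SIAM Journal on Computing}, 20(6):1157--1189.

\bibitem[Garg and Sharma(2025)]{gs}
Garg, J. and Sharma, E. (2025).
Exploring relations among fairness notions in discrete fair division.
arXiv:2502.02815.

\bibitem[Graham(1969)]{graham}
Graham, R.~L. (1969).
Bounds on multiprocessing timing anomalies.
\emph{SIAM Journal on Applied Mathematics}, 17(2):416--429.

\bibitem[Hosseini et~al.(2022)]{hss}
Hosseini, H., Searns, A., and Segal-Halevi, E. (2022).
Ordinal maximin share approximation for goods.
\emph{Journal of Artificial Intelligence Research}, 74. arXiv:2109.01925.

\bibitem[Kurokawa et~al.(2018)]{kpw}
Kurokawa, D., Procaccia, A.~D., and Wang, J. (2018).
Fair enough: Guaranteeing approximate maximin shares.
\emph{Journal of the ACM}, 65(2), Article 8.

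\bibitem[Russo(1981)]{russo}
Russo, L. (1981).
On the critical percolation probabilities.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 56:229--237.

\bibitem[Segal-Halevi(2019)]{sh}
Segal-Halevi, E. (2019).
The maximin share dominance relation.
arXiv:1912.08763.

\end{thebibliography}

\end{document}
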